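# Modeling Seasonality with Normalized State Spaces: Tight Bounds for Linear Companion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model (SSM) for time series should (1) capture long-lived seasonal patterns, (2) remain stable, and (3) use few states. SpaceTime (Zhang et al., 2023) combines many companion-matrix SSMs, or *heads*, and stabilizes each by normalizing its coefficients in $\ell_1$. We determine what this normalization costs for linear networks of any width and depth with unbounded look-back.

Consider approximating, to a fixed error $\varepsilon\le 1/2$, the all-pass filter with $n$-fold poles at $(1-\delta)e^{\pm i\theta}$. For head dimension $d\le1/\delta$, we prove that $\Theta(n(1+\Gamma_d(\theta)/\delta))$ heads are necessary and sufficient. Here $\Gamma_d$ is an explicit function of the Farey fractions adjacent to $\theta/\pi$. With the best choice of $d$, the total number of states is $\Theta(nW)$, where $W=\min_{p,q}(q+|\theta-\pi p/q|/\delta)$. No real state matrix with absolute column sums at most one, even a dense one, improves this by more than a constant factor.

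It follows that the worst case over filters of order $2n$ and pole radius at most $1-\delta$ is $\Theta(n/\sqrt\delta)$ states at fixed relative error. For almost every frequency, $W=\delta^{-1/3+o(1)}$. The dense lower bound rests on an inequality for $N$-state Markov generators: the quality factors of the eigenvalues in any one octave sum to $O(N)$.

## 1 Introduction

A seasonal pattern with frequency $\theta$ that persists for about $1/\delta$ time-steps corresponds to a pole $\lambda=(1-\delta)e^{i\theta}$. A recurrent model of such patterns faces three demands:

- It should be **expressive**, approximating filters with this pole for any $\theta$ and any small $\delta$.
- It should be **stable** for every parameter value that training can reach.
- It should be **compact**, since memory and time per step grow with the number of states.

SpaceTime [1] addresses each of these. Its Proposition 1 shows that companion matrices represent all controllable linear systems, and a companion matrix of dimension $d$ has only $d$ parameters. For stability, its Appendix B.3 rescales these parameters to unit $\ell_1$ norm. However, the expressivity result is proved without the rescaling. This leaves open how large a *normalized* network must be, and whether a richer matrix structure would make it smaller.

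Known results on nonnegative matrices locate individual eigenvalues [4–7] and count sharply oscillating ones [8]. These do not settle the question, because a network can approximate a pole without having any eigenvalue near it. Many poorly placed eigenvalues can substitute for one well-placed one, so we need the rate of this exchange.

We find this rate for linear networks, through three contributions:

1. **A construction.** Heads with at most two nonzero coefficients approximate any stable real rational filter. At fixed relative error, an $n$-fold pair of poles costs $O(nH_d(\lambda))$ heads of dimension $d$, for an explicit $H_d$ (Theorem 1).
2. **A matching bound on heads.** For $d\le1/\delta$ and the all-pass filter with these poles, no arrangement of heads does better. Once $H_d$ exceeds an absolute constant, the dependence on the error is also tight (Theorem 2).
3. **Optimality among normalized recurrences.** For the same filter and fixed error, dense $\ell_1$-normalized real state matrices save at most a constant factor in states over companion networks (Theorems 3 and 4).

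Section 4 derives the worst-case and typical costs, and a lower bound for forecasting. Related work is in App. A and all proofs are in App. B.

## 2 Preliminaries

**State-space models.** A real SSM $x_{t+1}=\boldsymbol Ax_t+\boldsymbol Bu_t$, $y_t=\boldsymbol Cx_t+\boldsymbol Du_t$ with scalar input and output has transfer function $\hat G(z)=\boldsymbol D+\boldsymbol C(z\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol B$.

A *head* of dimension $d$ is an SSM whose $\boldsymbol A$ has ones on the subdiagonal, last column $(a_0,\dots,a_{d-1})^T$, zeros elsewhere, and $\sum|a_i|\le1$. With $c_k=a_{d-k}$, its characteristic polynomial is $z^d(1-\sum_{k=1}^d c_kz^{-k})$. SpaceTime requires $\sum|a_i|=1$. Our lower bounds cover that case, and our constructions meet it with one extra state per head (Lemma 1).

A *companion network* is an ordered list of heads. Each head reads a linear combination of $u_t$ and the outputs of earlier heads. The network outputs any linear function of $u_t$ and all states. This allows any width, depth, linear mixing and skip connections. The overall state matrix is block triangular, with the heads on its diagonal.

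A *normalized recurrence* is any real SSM for which the entrywise absolute value $|\boldsymbol A|$ has spectral radius at most one. This includes every companion network, and every matrix whose absolute column sums (or row sums) are at most one. The matrices $\boldsymbol B,\boldsymbol C,\boldsymbol D$ are unrestricted.

**Problem setting.** Write $\lambda=\rho e^{i\theta}$ with $\theta\in[0,\pi]$ and $\delta=1-\rho\in(0,1]$, taking $\theta=0$ if $\lambda=0$. Let $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$. Our test filter is
$$G_{\lambda,n}=(b_\lambda b_{\bar\lambda})^{-n}.$$
It is real and stable, has gain one at every frequency, and needs $2n$ unconstrained states.

Upper bounds use the norm $\|G\|_\infty=\max_{|z|=1}|G(z)|$, which controls the error on all inputs of finite energy. Lower bounds use the weaker measure
$$\mathcal E_\lambda(G)=\int|G|^2P_\lambda\,dm\ \le\ \|G\|_\infty^2,\qquad P_\lambda(z)=\frac{1-|\lambda|^2}{|z-\lambda|^2},$$
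where $m$ is the uniform probability measure on the unit circle. For real $G$, this is the output variance on a stationary input with autocovariance $\rho^{|k|}\cos k\theta$, known as a *stochastic cycle* [16]. Approximating $G_{\lambda,n}$ by the zero filter gives error $1$.

Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

**The cost of a pole.** Let $p/q\le\theta/\pi\le p'/q'$ be consecutive Farey fractions of order $d$, that is, neighbors among the reduced fractions in $[0,1]$ with denominator at most $d$. Define
$$\alpha=q\theta-\pi p,\qquad \beta=\pi p'-q'\theta,\qquad \Gamma_d(\theta)=\alpha\beta(\alpha+\beta).$$
Our costs in heads and in states are
$$H_d(\lambda)=1+\frac{\Gamma_d(\theta)}{\delta},\qquad\qquad W(\lambda)=\min_{p\in\mathbb Z,\ q\in\mathbb Z_{\ge1}}\Big(q+\frac{|\theta-\pi p/q|}{\delta}\Big).$$

## 3 Method: Counting States Near a Pole

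We give the construction in Sec. 3.1, show in Sec. 3.2 that it uses the right number of heads, and compare it with dense matrices in Sec. 3.3.

### 3.1 Approximating Stable Filters with Sparse Heads

A head that uses only the lags $q$ and $q'$ can place an eigenvalue within $O(\Gamma_d(\theta))$ of $e^{i\theta}$. We show that $O(H_d(\lambda))$ such eigenvalues do the work of one pole at $\lambda$.

**Theorem 1.** *Let $G$ be a real proper rational function with all poles in the open unit disc. Let $\lambda_1,\dots,\lambda_K$ be its distinct poles with nonnegative imaginary part, with multiplicities $n_i$. Put $\delta_i=1-|\lambda_i|$ and $\delta_*=\min_i\delta_i$. For any $d_1,\dots,d_K\ge1$ and $\varepsilon\in(0,1/2]$, some companion network satisfies $\|G-\hat G\|_\infty\le\varepsilon\|G\|_\infty$ and uses, for each $i$,*
$$O\Big(H_{d_i}(\lambda_i)\Big(n_i+\log\frac{\delta_i}{\varepsilon\delta_*}\Big)\Big)$$
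*heads of dimension $d_i$. Each head has at most two nonzero coefficients $a_j$.*

*The network can be a single layer. Alternatively, it can be a cascade in which every head has $\boldsymbol B=e_1$ and $\|\boldsymbol C\|_2,|\boldsymbol D|\le\max(1,2\|G\|_\infty)$.*

### 3.2 Matching Lower Bounds for Companion Networks

For a matrix with eigenvalues $\mu_j$ in the closed unit disc, counted with multiplicity, define its *mass at $\lambda$* by
$$M_\lambda(\boldsymbol A)=\sum_j\delta\,\frac{1-|\lambda\mu_j|^2}{|1-\bar\lambda\mu_j|^2}. \tag{1}$$
An eigenvalue at $\lambda$ contributes between $1/2$ and $1$, and distant eigenvalues contribute little. Mass adds over the heads of a network, however they are wired. Approximation requires mass of order $n$.

**Proposition 1.** *Every normalized recurrence satisfies*
$$\mathcal E_\lambda(G_{\lambda,n}-\hat G)\ge1-7\big(M_\lambda(\boldsymbol A)/n\big)^{1/3}.$$
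*If each term of (1) is at most $1/4$, then also $\mathcal E_\lambda(G_{\lambda,n}-\hat G)\ge e^{-4M_\lambda(\boldsymbol A)}$.*

**Proposition 2.** *If $d\le1/\delta$, every head of dimension at most $d$ has mass at most $173/H_d(\lambda)$.*

Together with Theorem 1, these determine the number of heads.

**Theorem 2.** *Let $d\le1/\delta$. A companion network with $s$ heads of dimension at most $d$ has*
$$\mathcal E_\lambda(G_{\lambda,n}-\hat G)\ge1-40\Big(\frac{s}{nH_d(\lambda)}\Big)^{1/3}.$$
*For $\varepsilon\in(0,1/2]$, the least $s$ that achieves $\|G_{\lambda,n}-\hat G\|_\infty\le\varepsilon$ is $\Omega(nH_d(\lambda))$ and $O(H_d(\lambda)(n+\log\frac1\varepsilon))$. If $H_d(\lambda)\ge700$, it is*
$$\Theta\big(H_d(\lambda)\,(n+\log\tfrac1\varepsilon)\big).$$

In particular, a network with $o(nH_d)$ heads is asymptotically no better than the zero filter.

### 3.3 Lower Bounds for Dense State Matrices

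A dense matrix can feed every state back into every other, so it does not split into heads. We instead relate it to a Markov chain. For $\operatorname{Re}\nu>0$, let $Q(\nu)=|\operatorname{Im}\nu|/\operatorname{Re}\nu$ be the *quality factor* of $\nu$.

**Theorem 3 (octave inequality).** *Let $L=c\boldsymbol I-\boldsymbol P$, where $\boldsymbol P$ is an entrywise nonnegative $N\times N$ matrix with spectral radius at most $c$. For every $\omega>0$, the eigenvalues $\nu_j$ of $L$ satisfy*
$$\sum_{j:\ \omega\le\operatorname{Im}\nu_j<2\omega}Q(\nu_j)\le6600\,N.$$

The order is sharp, since a directed $N$-cycle has an eigenvalue with $Q=\cot(\pi/N)$. Summing the known bound of $O(N/Q)$ on the number of eigenvalues with quality at least $Q$ [8] gives only $O(N\log N)$. We need to remove the logarithm because eigenvalues at every distance from $\lambda$ contribute to (1).

Applying Theorem 3 to a suitable matrix power bounds the mass.

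**Proposition 3.** *A normalized recurrence with $N$ states has $M_\lambda(\boldsymbol A)=O(N/W(\lambda))$.*

**Theorem 4.** *For every $\lambda$ and $n$, a normalized recurrence with $N$ states has*
$$\mathcal E_\lambda(G_{\lambda,n}-\hat G)\ge1-O\Big(\Big(\frac{N}{nW(\lambda)}\Big)^{1/3}\Big).$$
*Conversely, for $\varepsilon\in(0,1/2]$, a companion network with $O(W(\lambda)(n+\log\frac1\varepsilon))$ states achieves $\|G_{\lambda,n}-\hat G\|_\infty\le\varepsilon$. For fixed $\varepsilon$, the least number of states is therefore $\Theta(nW(\lambda))$ in both classes, with constants depending only on $\varepsilon$.*

## 4 Consequences

### 4.1 Worst-Case and Typical Frequencies

**Corollary 1.**

*(i) Fix $\varepsilon\in(0,1/2]$. Consider all real filters of order at most $2n$ with poles in $|z|\le1-\delta$. The worst-case number of states for relative $\|\cdot\|_\infty$ error $\varepsilon$ is $\Theta(n/\sqrt\delta)$, both for companion networks and for normalized recurrences. The constants depend only on $\varepsilon$.*

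*(ii) For almost every $\theta$, $W(\lambda)=\delta^{-1/3+o(1)}$ as $\delta\to0$.*

*(iii) If $\theta/\pi$ is badly approximable, then $W(\lambda)=\Theta(\delta^{-1/3})$ and $H_d(\lambda)=\Theta(1+d^{-3}\delta^{-1})$, with constants depending on $\theta$.*

Short integer periods are cheap, since $W\le q$ whenever $\theta=\pi p/q$. Long periods behave differently. If the period is at least $4d$, then $\alpha=\theta$ and $\beta\ge\pi/2$, so $H_d\ge H_1/4$. In Theorem 2, heads of dimension $d$ then save only a constant factor over scalar heads.

### 4.2 Long Horizon Forecasting

The same costs limit the forecasting of a weak seasonal signal. Let $u_t$ be the stochastic cycle plus uncorrelated white noise of variance $\sigma^2=1/(1-\rho^2)$. For a horizon $h\ge1$, define the *skill* of a forecast $y_t$ as
$$\mathbb E u_{t+h}^2-\mathbb E(u_{t+h}-y_t)^2.$$

**Proposition 4.** *If $|1-\lambda^2|\ge2(1-\rho^2)$, an unconstrained two-state filter has skill at least $\rho^{2h}/20$. For every $\lambda$, a normalized recurrence with $N\ge1$ states and a stable transfer function has skill at most $O(N/W(\lambda))\,\rho^{2h}$. If it is a companion network with $s$ heads of dimension at most $d\le1/\delta$, its skill is at most $O(s/H_d(\lambda))\,\rho^{2h}$.*

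For linear networks with unbounded look-back, this includes SpaceTime's closed-loop decoder with any feedback matrix $\boldsymbol K$. Its forecast $\boldsymbol C(\boldsymbol A+\boldsymbol{BK})^{h-1}x_{t+1}$ is a linear readout of a state computed by the normalized recurrence.

## 5 Conclusion

Sparse companion heads achieve, up to constants, the best state count of any normalized real recurrence at fixed error. This holds for the test filter at every pole, and in the worst case over filters. A larger saving requires a different stability constraint. For example, the classical cascade of stable second-order sections uses only as many states as the filter's order.

Our results have limits. They concern linear networks with unbounded look-back. With nonlinear feedforward layers, the lower bounds apply only to the linearization at an equilibrium. For filters with several separated poles, Theorem 1 need not be tight on each instance, since one head may serve several poles. Finally, our constants are large, so the bounds describe scaling and do not predict benchmark performance.

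## References

[1] M. Zhang, K. Saab, M. Poli, T. Dao, K. Goel, C. Ré. Effectively modeling time series with simple discrete state spaces. ICLR, 2023. arXiv:2303.09489.

[2] R. N. Parnichkun et al. State-free inference of state-space models: the transfer function approach. ICML, 2024. arXiv:2405.06147.

[3] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR 19, 2018.

[4] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10, 1946.

[5] F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. Izv. Akad. Nauk SSSR Ser. Mat. 15, 1951.

[6] S. Kirkland. An eigenvalue region for Leslie matrices. SIAM J. Matrix Anal. Appl. 13, 1992.

[7] S. Kirkland, T. Laffey, H. Šmigoc. The Karpelevič region revisited. arXiv:2005.02452, 2020.

[8] M. Baumann, C. Linnhoff-Popien. Can one hear the size of a clock? arXiv:2611.10252, 2026.

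[9] L. Benvenuti, L. Farina, B. D. O. Anderson. Filtering through a combination of positive filters. IEEE Trans. Circuits Syst. I 46, 1999.

[10] H. Taghavian, J. Sjölund. Minimal positive Markov realizations. arXiv:2502.21102, 2025.

[11] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. Stochastic Models 3, 1987.

[12] R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. IMRN, 2018.

[13] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain.* AMS, 1935.

[14] P. Heuberger, P. Van den Hof, B. Wahlberg (eds.). *Modelling and Identification with Rational Orthogonal Basis Functions.* Springer, 2005.

[15] Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. NeurIPS, 2024.

[16] A. C. Harvey. *Forecasting, Structural Time Series Models and the Kalman Filter.* Cambridge, 1989.

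[17] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers.* Oxford, 1938.

[18] S. R. Garcia, J. Mashreghi, W. T. Ross. *Introduction to Model Spaces and their Operators.* Cambridge, 2016.

[19] U. Krengel. *Ergodic Theorems.* De Gruyter, 1985.

# Appendix

## A Related Work

### A.1 Classical Approaches

**Eigenvalues of nonnegative matrices.** Dmitriev and Dynkin [4] bound a single quality factor by $\cot(\pi/N)$. Karpelevich [5] describes all eigenvalues of stochastic matrices through Farey arcs; see also [7]. Kirkland [6] treats stochastic companion matrices, whose extremal characteristic polynomials come from trinomials. Our Lemma 2 is a signed, quantitative form of these known trinomials.

The closest result to Theorem 3 is by Baumann and Linnhoff-Popien [8], who show that $k$ modes of quality $Q$ require $\Omega(kQ)$ states. Theorem 3 shows that within an octave the costs add even when the qualities are very different. We do not use their result.

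Two ideas in our proof have precedents. That time spent in one state forces timing noise goes back to Aldous and Shepp [11]. For reversible chains, the link between eigenvector weight at a state and return probabilities is standard; see [12].

**Realization and approximation.** Benvenuti, Farina and Anderson [9] realize a pair of poles inside the regular $k$-gon exactly with a nonnegative block of size $k$. This gives upper bounds for general matrices, but does not supply normalized companion heads. Taghavian and Sjölund [10] study exact realization by one nonnegative companion matrix. Approximation with prescribed poles through Cauchy integrals is classical [13], as is the Takenaka–Malmquist cascade [14]. We use both for Theorem 1.

### A.2 Deep Learning Approaches

Parnichkun et al. [2] observe that the $\ell_1$ constraint excludes many stable denominators. Hardt, Ma and Recht [3] enlarge a single companion system by canceling poles and zeros until it meets a convex constraint. Ran-Milo et al. [15] show that real diagonal SSMs need large dimension to approximate oscillations, which is closest to our case $d=1$. We know of no earlier matching bounds for networks of normalized companion heads.

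## B Proofs and Theoretical Discussion

We use the following standard facts.

**Farey fractions [17].** Consecutive fractions of order $d$ satisfy $p'q-pq'=1$ and $q+q'>d$. Hence
$$q'\alpha+q\beta=\pi,\qquad\text{and in particular }\ \alpha+\beta\le\pi. \tag{2}$$

**Dirichlet's theorem [17].** For real $x$ and an integer $R\ge1$, some reduced $p/q$ has $q\le R$ and $|qx-p|\le1/(R+1)$.

**Blaschke products [18].** For $|\mu|,|v|<1$,
$$\kappa_\mu(v):=1-|b_\mu(v)|^2=\frac{(1-|\mu|^2)(1-|v|^2)}{|1-\bar\mu v|^2}.$$
If $\Phi=\prod_{j=1}^k b_{\mu_j}$, then $|\Phi|=1$ and $|\Phi'|=\sum_jP_{\mu_j}$ on the unit circle. Let
$$\mathcal K_\Phi=\Big\{f(\zeta)\Big/\prod_j(1-\bar\mu_j\zeta):\ f\text{ a polynomial of degree}<k\Big\}\subset L^2(m).$$
Then $\mathcal K_{\Phi_1\Phi_2}=\mathcal K_{\Phi_1}\oplus\Phi_1\mathcal K_{\Phi_2}$ orthogonally, and every $g\in\mathcal K_\Phi$ satisfies
$$|g(\lambda)|^2\le\|g\|_2^2\,\frac{1-|\Phi(\lambda)|^2}{1-|\lambda|^2}. \tag{3}$$

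**Dominated ergodic theorem [19].** For a stationary nonnegative sequence $D_1,D_2,\dots$, the variable $D^*=\sup_k\frac1k\sum_{l\le k}D_l$ satisfies $\mathbb E(D^*)^2\le4\,\mathbb ED_1^2$.

### B.1 Expressivity Results

Call a real polynomial $z^d(1-\sum_{k=1}^d c_kz^{-k})$ *admissible* if $\sum|c_k|\le1$. Replacing $c_k$ by $r^kc_k$, with $0\le r\le1$, preserves admissibility and multiplies the roots by $r$.

**Lemma 1.** *Let $G=\sum_{k\ge0}g_kz^{-k}$ be real and rational, with denominator dividing an admissible polynomial $\chi$ of degree $d$. Then a head with $\boldsymbol B=e_1$, $\boldsymbol C=(g_1,\dots,g_d)$ and $\boldsymbol D=g_0$ realizes $G$. So does a head of dimension $d+1$ with $\sum|a_i|=1$.*

*Proof.* Let $\boldsymbol A$ be the companion matrix of $\chi$. The sequences $\boldsymbol C\boldsymbol A^{k-1}e_1$ and $g_k$ agree for $1\le k\le d$. Both satisfy the recurrence with characteristic polynomial $\chi$, so they agree for all $k\ge1$.

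For the last claim, consider $(z-t)\chi(z)$ with $t\in[0,1]$. The $\ell_1$ norm of its nonleading coefficients is at most one at $t=0$. It is at least one at $t=1$, where $1$ is a root. By continuity, some $t$ gives equality. ∎

**Lemma 2.** *Some admissible polynomial of degree $d$, with at most two nonzero $c_k$, has a root $\mu_0$ with $|\mu_0-e^{i\theta}|\le7\Gamma_d(\theta)$.*

*Proof.* Write $\Gamma=\Gamma_d(\theta)$. If $\beta\ge\pi/8$, take $c_q=(-1)^p$ and $\mu_0=e^{i\pi p/q}$. Then $|\mu_0-e^{i\theta}|\le\alpha\le\Gamma/\beta^2\le7\Gamma$. The case $\alpha\ge\pi/8$ is symmetric.

Otherwise, put $r=e^{-2\Gamma/\pi}$, $\mu_0=re^{i\theta}$, and
$$c_q=\frac{(-1)^pr^q\sin\beta}{\sin(\alpha+\beta)},\qquad c_{q'}=\frac{(-1)^{p'}r^{q'}\sin\alpha}{\sin(\alpha+\beta)}.$$
Since $e^{-i\alpha}\sin\beta+e^{i\beta}\sin\alpha=\sin(\alpha+\beta)$, the point $\mu_0$ is a root. Also $|\mu_0-e^{i\theta}|\le\Gamma$.

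Admissibility is equivalent to
$$(1-r^q)\sin\beta+(1-r^{q'})\sin\alpha\ \ge\ (1-\cos\beta)\sin\alpha+(1-\cos\alpha)\sin\beta.$$
The right side is at most $\Gamma/2$. By (2), $2q\Gamma/\pi\le2\alpha(\alpha+\beta)\le1$, so $1-r^q\ge q\Gamma/\pi$. The same holds for $q'$. Using $\sin x\ge x/2$, the left side is at least $\Gamma(q\beta+q'\alpha)/(2\pi)=\Gamma/2$. ∎

**Proof of Theorem 1.** Scale $G$ so that $\|G\|_\infty=1$. We undo the scaling in Step 4.

*Step 1: a substitute for each pole.* Fix $\lambda=\lambda_i$ and drop the index. Let $\tau=\min(1,\delta+\Gamma)$ and $\mu=(1-\tau)\mu_0$. Then $\mu$ is a root of an admissible polynomial of degree $d$ with at most two nonzero $c_k$. Moreover,
$$1-|\mu|\ge\tau,\qquad |\mu-\lambda|\le8\tau,\qquad \delta\le\tau\le\delta H_d(\lambda).$$
For $|v|<1$ we have $|1-\bar\lambda v|\ge\delta$, so $|1-\bar\mu v|\le9(\tau/\delta)|1-\bar\lambda v|$. Therefore
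$$\kappa_\mu(v)\ge\frac{\tau}{2\delta}\Big(\frac{\delta}{9\tau}\Big)^2\kappa_\lambda(v)\ge\frac{\kappa_\lambda(v)}{162\,H_d(\lambda)}. \tag{4}$$

*Step 2: comparing Blaschke products.* Put $\ell_i=\log\frac{144\delta_i}{\varepsilon\delta_*}$ and $m_i=\lceil486H_{d_i}(\lambda_i)(n_i+\ell_i)\rceil$. Define
$$\Pi=\prod_i(b_{\lambda_i}b_{\bar\lambda_i})^{n_i},\qquad \Phi=\prod_i(b_{\mu_i}b_{\bar\mu_i})^{m_i}.$$
The function $\Pi G$ is analytic on the closed disc, so $|G|\le1/|\Pi|$ there.

Let $\varrho(v)$ be the minimum of $|b_\lambda(v)|$ over all poles $\lambda$ of $G$, and let $U=\{|v|<1:\ 1/4\le\varrho(v)\le1/2\}$. On $U$, each pole satisfies $-\log|b_\lambda|^2\le3\kappa_\lambda$. We always have $-\log|b_\mu|^2\ge\kappa_\mu$. By (4),
$$\log|\Pi/\Phi|^2\ge\sum_i3\ell_i(\kappa_{\lambda_i}+\kappa_{\bar\lambda_i})\qquad\text{on }U.$$

For $v\in U$, choose $i$ such that $\lambda_i$ or $\bar\lambda_i$ attains $\varrho(v)$. The corresponding $\kappa$ is at least $3/4$, so $|\Phi(v)/\Pi(v)|\le e^{-\ell_i}$. The bound $\varrho(v)\le1/2$ also gives $\delta_i/3\le1-|v|\le3\delta_i$. Thus, on $U$,
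$$|\Phi(v)|\le\tfrac12,\qquad |\Phi(v)G(v)|\le\frac{\varepsilon\delta_*}{48(1-|v|)},\qquad 1-|v|\ge\frac{\delta_*}3. \tag{5}$$

*Step 3: the approximant.* Let $\varphi=\min(1,\max(0,4\varrho-1))$ in the disc, and $\varphi=1$ outside. By Schwarz–Pick, $|b_\lambda'(v)|\le1/(1-|v|^2)$. So $|\bar\partial\varphi|\le2/(1-|v|)$ almost everywhere on $U$, and $\bar\partial\varphi=0$ off $U$. The function $\varphi G$ is Lipschitz and vanishes near the poles. The Cauchy–Pompeiu formula gives
$$G(z)=G(\infty)+\frac1\pi\iint_U\frac{G(v)\,\bar\partial\varphi(v)}{z-v}\,dA(v),\qquad |z|\ge1. \tag{6}$$

Let $\mathcal R$ be the finite-dimensional space of proper rational functions whose poles are among the zeros of $\Phi$, with multiplicity. For $v\in U$ with $\Phi(v)\ne0$, set
$$R_v(z)=\frac{\Phi(v)(1-|v|^2)}{1-|\Phi(v)|^2}\cdot\frac{1/\Phi(z)-\overline{\Phi(v)}}{1-\bar vz}.$$
The last numerator vanishes at $z=1/\bar v$, so $R_v\in\mathcal R$. Since $R_v(v)=1$, also $(1-R_v(z))/(z-v)\in\mathcal R$. Define $\hat G\in\mathcal R$ by substituting this function for $1/(z-v)$ in (6).

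On $|z|=1$ we have $|R_v(z)/(z-v)|\le2|\Phi(v)|P_v(z)$. The integral of $P_v(z)$ over $\arg v$ is $2\pi$. By (5),
$$|G(z)-\hat G(z)|\le\frac1\pi\int_0^{1-\delta_*/3}2\cdot\frac{2}{1-r}\cdot\frac{\varepsilon\delta_*}{48(1-r)}\cdot2\pi\,dr\le\frac\varepsilon2.$$
Averaging $\hat G(z)$ with $\overline{\hat G(\bar z)}$ makes it real without increasing the error.

*Step 4: the network.* Restore the scale of $G$. Factor $\Phi=\Phi_1\cdots\Phi_J$, where each factor is $b_\mu b_{\bar\mu}$ with $\mu$ nonreal, or $b_\mu$ with $\mu$ real. Index $i$ contributes at most $2m_i$ factors.

With $\zeta=1/z$, we have $\Phi_k(\zeta)=1/\Phi_k(z)$ and $(\hat G(1/\zeta)-\hat G(\infty))/\zeta\in\mathcal K_\Phi$. The orthogonal decomposition of $\mathcal K_\Phi$ yields
$$\hat G=\hat G(\infty)+\sum_{k=1}^J\frac{T_k}{\Phi_1\cdots\Phi_{k-1}},\qquad \sum_k\|T_k\|_2^2\le\|\hat G\|_2^2.$$
Each $T_k$ is real and strictly proper, with poles among those of $1/\Phi_k$.

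Layer $k$ has two heads, which realize $1/\Phi_k$ and $T_k$ by Lemma 1. Both read the first head of the previous layer, or the input if $k=1$. The output is $\hat G(\infty)u_t$ plus the sum of the second heads. Parseval's identity gives the bounds on $\boldsymbol C$ and $\boldsymbol D$.

For a single layer, perturb the denominator of $\hat G$ so that all its roots are simple. Move nonzero roots radially inward, keeping conjugate pairs together, and move zero roots along the real axis. Each remains a root of a polynomial of the required form. A small enough perturbation adds error at most $\varepsilon\|G\|_\infty/2$. Partial fractions then give at most $J$ parallel heads. ∎

### B.2 Lower Bounds for Companion Networks

**Proof of Proposition 1.** Write $M=M_\lambda(\boldsymbol A)$. If $\hat G$ has a pole on the unit circle, the error is infinite. Otherwise, let $\Phi$ be the Blaschke product whose zeros are the poles of $\hat G$. These poles are among the eigenvalues of $\boldsymbol A$. Let $\Pi=1/G_{\lambda,n}$.

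On the circle, $|G_{\lambda,n}-\hat G|=|\Phi-\Pi\Phi\hat G|$. The function $\Pi\Phi\hat G$ is analytic on the closed disc and vanishes to order at least $n$ at $\lambda$. Substitute $v=b_\lambda(z)$, which carries $P_\lambda\,dm(z)$ to $dm(v)$, and write $\Phi(z)=\Psi(v)=\sum_k\phi_kv^k$. Then $\sum|\phi_k|^2=1$ and
$$\mathcal E_\lambda(G_{\lambda,n}-\hat G)\ge\sum_{k<n}|\phi_k|^2. \tag{7}$$

To bound the remaining coefficients, put $r^2=1-1/n$. By Parseval,
$$(1-e^{-1})\sum_{k\ge n}|\phi_k|^2\le\int\big(1-|\Psi(rv)|^2\big)\,dm(v). \tag{8}$$
The function $\Psi$ is a Blaschke product up to a unimodular constant. For each of its zeros $a$ and $|v|=1$, we have $|1-\bar av|\le2|1-\bar arv|$. Hence
$$1-|\Psi(rv)|^2\le\sum_a\kappa_a(rv)\le\frac4n|\Psi'(v)|.$$

Fix $t>0$ and split the circle in two.

- *Where $\delta P_\lambda(z)\ge t$.* We have $|\Psi'(v)|\,dm(v)=|\Phi'(z)|\,dm(z)$ and $\int P_\lambda P_\mu\,dm=(1-|\lambda\mu|^2)/|1-\bar\lambda\mu|^2$. This part of (8) is therefore at most $\frac{4\delta}{nt}\int P_\lambda|\Phi'|\,dm\le\frac{4M}{nt}$.
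- *Where $\delta P_\lambda(z)<t$.* We have $\delta P_\lambda(z)=|1+\bar\lambda v|^2/(1+\rho)\ge|1+e^{-i\theta}v|^2/8$. So this set has $dm(v)$-measure at most $\sqrt{2t}$, and the integrand is at most one.

With $t=2(M/n)^{2/3}$, the right side of (8) is at most $4(M/n)^{1/3}$. Since $4/(1-e^{-1})<7$, the first claim follows.

For the second claim, (7) is at least $|\phi_0|^2=|\Phi(\lambda)|^2=\prod_\mu(1-\kappa_\mu(\lambda))$. Each $\kappa_\mu(\lambda)$ is at most twice the corresponding term of (1), and so at most $1/2$. Now use $1-\kappa\ge e^{-2\kappa}$. ∎

**Proof of Proposition 2.** Padding with $c_k=0$ only adds zero eigenvalues, so assume the dimension is $d$. Let
$$f(\zeta)=\det(\boldsymbol I-\zeta\boldsymbol A)=1-\sum_kc_k\zeta^k,\qquad w_k=|c_k|\rho^k,\qquad S=\sum_kkw_k.$$
The spectrum is closed under conjugation, so
$$M_\lambda(\boldsymbol A)=\delta\sum_j\operatorname{Re}\frac{1+\lambda\mu_j}{1-\lambda\mu_j}=\delta d-2\delta\operatorname{Re}\frac{\lambda f'(\lambda)}{f(\lambda)}\le\delta d+\frac{2\delta S}{|f(\lambda)|}. \tag{9}$$

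We bound $|f(\lambda)|$ in two ways. First, $|f(\lambda)|\ge\sum|c_k|(1-\rho^k)\ge\delta S$. Hence $M_\lambda(\boldsymbol A)\le3$, which suffices if $\Gamma=\Gamma_d(\theta)$ is zero.

Now assume $\alpha,\beta>0$. Write $c_k\lambda^k=w_ke^{i\psi_k}$, with $\psi_k=k\theta-\pi l_k\in(-\pi,\pi]$ and $l_k\in\mathbb Z$. Since $p'q-pq'=1$, there are integers $x,y$ with $(k,l_k)=x(q,p)+y(q',p')$. Then $\psi_k=x\alpha-y\beta$. Because $1\le k<q+q'$, exactly one of $x,y$ is positive.

If $x>0$, then $\psi_k\ge x\alpha$ and $k\le xq\le x\pi/\beta$. The case $y>0$ is symmetric. Thus
$$\psi_k\notin(-\beta,\alpha),\qquad|\psi_k|\ge k\alpha\beta/\pi. \tag{10}$$

Suppose $\beta\ge\alpha$. Otherwise, conjugate $f(\lambda)$ and exchange their roles. Put $t=\beta/(2\pi)\le1/2$ and consider
$$1-\cos\psi+t\sin\psi=2\sin\tfrac\psi2\,\big(\sin\tfrac\psi2+t\cos\tfrac\psi2\big).$$
The bracket is at least $t$ on $[0,\pi]$. It is at most $-t$ on $[-\pi,-\beta]$, where $|\sin\frac\psi2|\ge\beta/\pi=2t$. By (10), the expression at $\psi_k$ is therefore at least $2t|\psi_k|/\pi\ge k\Gamma/(2\pi^3)$. Since $\sum w_k\le1$,
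$$\tfrac{\sqrt5}2|f(\lambda)|\ge\operatorname{Re}f(\lambda)-t\operatorname{Im}f(\lambda)\ge\sum_kw_k(1-\cos\psi_k+t\sin\psi_k)\ge\frac{S\Gamma}{2\pi^3}.$$

Also $d<q+q'\le\pi/\beta+\pi/\alpha$, so $d\Gamma\le\pi^3$. Now (9) gives $M_\lambda(\boldsymbol A)\le(1+2\sqrt5)\pi^3\delta/\Gamma\le170\,\delta/\Gamma$. Together, the two bounds give $M_\lambda(\boldsymbol A)(1+\Gamma/\delta)\le173$. ∎

**Proof of Theorem 2.** Mass adds over diagonal blocks, so the network has $M_\lambda\le173s/H_d$. Proposition 1 gives the displayed inequality. Error at most $\varepsilon\le1/2$ then forces $s=\Omega(nH_d)$.

If $H_d\ge700$, every term of (1) is at most $1/4$. Then $\varepsilon^2\ge e^{-692s/H_d}$, so $s=\Omega(H_d\log\frac1\varepsilon)$. The upper bound is Theorem 1 with $K=1$. ∎

### B.3 Lower Bounds for Dense State Matrices

**Proof of Theorem 3.** We show that a sharp mode must lie mostly on states where the chain spends little time, and that such states can carry little total weight of modes.

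*Step 0: reduction to a Markov chain.* The claim is additive over the irreducible diagonal blocks of $\boldsymbol P$, and blocks of size one contribute nothing. So assume that $\boldsymbol P$ is irreducible. Lowering $c$ to the Perron root preserves imaginary parts and can only increase each $Q$. Conjugating by the diagonal matrix of a positive Perron vector then gives $L$ zero row sums.

Thus $-L$ generates an irreducible chain $X_t$, which we start from its stationary law $\varpi$. Write $p_t(x,y)$ for its transition probabilities. Each $e^{-tL}$ is a contraction on $L^2(\varpi)$. Nonreal eigenvalues lie in $|c-\nu|\le c$, so they have positive real part.

Schur triangularization gives an orthonormal basis $f_j$ of $L^2(\varpi)$ with
$$\langle e^{-tL}f_j,f_j\rangle=e^{-t\nu_j}. \tag{11}$$
Terms with $Q(\nu_j)<20$ contribute at most $20N$. Let $\mathcal J$ index the other eigenvalues in the octave. Put
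$$T=\frac{\pi}{2\omega},\qquad \ell(x)=\frac1T\int_0^Tp_t(x,x)\,dt>0.$$

*Step 1: each $j\in\mathcal J$ has a set of states $E_j$ such that*
$$\|f_j\mathbf 1_{E_j^c}\|\le\tfrac12,\qquad\text{and}\qquad Q(\nu_j)\le204/\ell(x)\ \text{ for all }x\in E_j. \tag{12}$$
Write $f=f_j$ and $\nu_j=\gamma+i\xi$, and set $\tau=160\gamma/\xi^2$. Define
$$Y_k=e^{ik\xi\tau}f(X_{k\tau}),\qquad D_k=|Y_k-Y_{k-1}|.$$
The sequence $D_k$ is stationary. By (11), $\mathbb ED_k^2=2(1-e^{-\gamma\tau})\le2\gamma\tau$.

Let $r(x)$ be the probability, given $X_0=x$, that $X_{k\tau}=x$ for some integer $1\le k\le T/\tau$. Such a $k$ has $k\xi\tau\le\pi$, so on this event
$$\frac2\pi k\xi\tau\,|f(X_0)|\le|e^{ik\xi\tau}-1|\,|f(X_0)|=|Y_k-Y_0|\le kD^*.$$
The dominated ergodic theorem gives
$$\sum_x\varpi(x)|f(x)|^2r(x)\le\frac{\pi^2}{4\xi^2\tau^2}\cdot8\gamma\tau=\frac{2\pi^2}{160}<\frac18.$$
Let $E_j=\{x:r(x)\le1/2\}$. Then $\|f\mathbf 1_{E_j^c}\|^2\le1/4$.

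Now fix $x\in E_j$ and $t_0\in[0,\tau)$, and observe the chain at the times $t_0+k\tau\le T$. After each observed visit to $x$, the Markov property bounds the probability of another by $1/2$. The expected number of observed visits is therefore at most $2$. Integrating over $t_0$ gives $T\ell(x)\le2\tau$. Since $\xi T\ge\pi/2$, we obtain $\ell(x)\le640/(\pi Q(\nu_j))$, which proves (12).

*Step 2: smoothed modes keep weight on $E_j$.* Define the contraction
$$F=\frac1T\int_0^Te^{3i\omega t/2}e^{-tL}\,dt,$$
and put $w_j(x)=\varpi(x)|(Ff_j)(x)|^2$. For $j\in\mathcal J$, we have $|3\omega/2-\xi|\,T\le\pi/4$ and $\gamma T\le\pi/20$. By (11),
$$\operatorname{Re}\langle Ff_j,f_j\rangle\ge e^{-\pi/20}\,\frac{\sin(\pi/4)}{\pi/4}\ge\frac34.$$
Hence $\|\mathbf 1_{E_j}Ff_j\|\ge|\langle Ff_j,\mathbf 1_{E_j}f_j\rangle|\ge\frac34-\frac12$, that is,
$$\sum_{x\in E_j}w_j(x)\ge\frac1{16}. \tag{13}$$

*Step 3: each state carries limited weight.* Define
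$$Z_x=\frac1{T\sqrt{\varpi(x)}}\int_0^Te^{3i\omega t/2}\,\mathbf 1\{X_{T-t}=x\}\,dt.$$
Then $\sqrt{\varpi(x)}\,(Ff_j)(x)=\mathbb E[f_j(X_T)Z_x]$. The random variables $f_j(X_T)$ are orthonormal, so Bessel's inequality gives
$$\sum_jw_j(x)\le\mathbb E|Z_x|^2\le\frac1{T^2}\int_0^T\!\!\int_0^Tp_{|t-t'|}(x,x)\,dt\,dt'\le2\ell(x). \tag{14}$$

Combining (13), (12) and (14),
$$\sum_{j\in\mathcal J}Q(\nu_j)\le16\sum_x\ \sum_{j\in\mathcal J:\,x\in E_j}Q(\nu_j)w_j(x)\le16\sum_x\frac{204}{\ell(x)}\cdot2\ell(x)=6528N.$$
Adding $20N$ completes the proof. ∎

**Proof of Proposition 3.** Write $W=W(\lambda)$. The term of (1) belonging to $\mu$ is at most $2\delta/|1-\bar\lambda\mu|\le2$. We may therefore assume $W\ge100$.

By Dirichlet's theorem, there are $q\le W/2$ and $p$ with $\psi:=|q\theta-2\pi p|\le4\pi/W$. Put $\eta=\psi/q$. The definition of $W$ gives $q+\eta/\delta\ge W$, so $\eta\ge\delta W/2$.

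*Far eigenvalues.* If $|\mu-e^{i\theta}|>\eta/4$, then $|1-\bar\lambda\mu|\ge\eta/4-\delta\ge\delta W/9$. These eigenvalues contribute at most $18N/W$ in total.

*Near eigenvalues.* Split $\boldsymbol A=\boldsymbol A_+-\boldsymbol A_-$ into entrywise positive and negative parts, and set
$$\boldsymbol P=\begin{pmatrix}\boldsymbol A_+&\boldsymbol A_-\\\boldsymbol A_-&\boldsymbol A_+\end{pmatrix}.$$
This nonnegative matrix acts as $|\boldsymbol A|$ on vectors $(v,v)$ and as $\boldsymbol A$ on vectors $(v,-v)$. Its spectral radius is therefore at most one, and Theorem 3 applies to $L=\boldsymbol I-\boldsymbol P^q$.

If $|\mu-e^{i\theta}|\le\eta/4$, then $|\mu^q-e^{iq\theta}|\le\psi/4$. Take $\nu=1-\mu^q$ for all such $\mu$ if $q\theta<2\pi p$, and $\nu=1-\bar\mu^q$ otherwise. These are eigenvalues of $L$, with the corresponding multiplicities. Since $\psi\le0.13$,
$$0.7\psi\le\operatorname{Im}\nu\le1.25\psi,\qquad \operatorname{Re}\nu=1-|\mu|^q+\frac{(\operatorname{Im}\nu)^2}{|\mu|^q+\operatorname{Re}\mu^q}\le q(1-|\mu|)+\psi^2.$$
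Using $|1-\bar\lambda\mu|\ge\max(\delta,1-|\mu|)$, we get
$$\frac1{Q(\nu)}\le\frac1{0.7\,W}\Big(\frac{2(1-|\mu|)}{\delta}+4\pi\Big)\le\frac{21\,|1-\bar\lambda\mu|}{\delta W}.$$
So $\mu$ contributes at most $42\,Q(\nu)/W$ to (1). All these $\nu$ lie in the octave with $\omega=0.7\psi$. By Theorem 3, their total contribution is at most $42\cdot6600\cdot2N/W$. ∎

**Lemma 3.** *Some $d\ge1$ satisfies $d\,H_d(\lambda)\le20\,W(\lambda)$.*

*Proof.* Let $p_0,q_0$ attain $W$, and put $\eta_0=|\theta-\pi p_0/q_0|$. Dirichlet's theorem gives a reduced $p/q\in[0,1]$ with $q<2q_0$ and $\eta:=|\theta-\pi p/q|\le\pi/(2qq_0)$. If $p/q\ne p_0/q_0$, then $\eta+\eta_0\ge\pi/(qq_0)\ge2\eta$. So $\eta\le\eta_0$ in every case.

Take $d=q$. The neighbors of $p/q$ among Farey fractions of order $q$ are at distance at least $1/q^2>\eta/\pi$. Hence $p/q$ is one of the two fractions adjacent to $\theta/\pi$. One of $\alpha,\beta$ then equals $q\eta\le\pi/q$, and the other is at most $\pi/q$ by (2). Thus $\Gamma_d\le2\pi^2\eta/q$, and
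$$dH_d\le2q_0+2\pi^2\eta_0/\delta\le20W.\qquad∎$$

**Proof of Theorem 4.** The lower bound follows from Propositions 1 and 3. The upper bound follows from Theorem 1 with $K=1$ and the dimension from Lemma 3. ∎

### B.4 Rates and Forecasting

**Proof of Corollary 1.**

(i) Taking $q=\lceil\delta^{-1/2}\rceil$ and the nearest $p$ shows that $W(\lambda)\le4\delta^{-1/2}$ for every $\theta$. Apply Theorem 1, choosing each $d_i$ by Lemma 3. We have $\delta_i\ge\delta_*\ge\delta$ and $\delta_i^{-1/2}\log(\delta_i/\delta)\le\delta^{-1/2}$. The network therefore has $O(n\delta^{-1/2}\log\frac1\varepsilon)$ states.

For the lower bound, take $\theta=\sqrt\delta$. Every $p/q$ with $q<\delta^{-1/2}$ has $|\theta-\pi p/q|\ge\sqrt\delta$. So $W\ge\delta^{-1/2}$, and Theorem 4 applies.

(ii) Suppose that $|\theta-\pi p/q|\ge cq^{-a}$ for all $p,q$, where $c>0$ and $a\ge2$. Then
$$W\ge\min_q\,(q+cq^{-a}/\delta)\ge(c/\delta)^{1/(a+1)}.$$
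Conversely, Dirichlet's theorem gives $q\le R$ with $\eta=|\theta-\pi p/q|\le\pi/(qR)$. The hypothesis forces $q\ge(cR/\pi)^{1/(a-1)}$, so $\eta=O(R^{-a/(a-1)})$. Choosing $R=\lceil\delta^{-(a-1)/(2a-1)}\rceil$ gives $W=O(R)$, with a constant depending on $c$ and $a$.

By Borel–Cantelli, almost every $\theta$ satisfies the hypothesis for every $a>2$, with some $c=c(\theta,a)$. Both exponents tend to $1/3$ as $a\to2$.

(iii) Badly approximable means that the hypothesis holds with $a=2$. This gives $W=\Theta(\delta^{-1/3})$. It also gives $\alpha\ge c/q\ge c/d$ and $\beta\ge c/q'\ge c/d$.

One of the denominators exceeds $d/2$, say $q'$. Then $\alpha\le2\pi/d$ by (2). Hence $q\ge cd/(2\pi)$ and $\beta\le\pi/q=O(1/d)$. Thus $\Gamma_d=\Theta(d^{-3})$. ∎

**Proof of Proposition 4.** Write $y_t=\sum_{k\ge0}g_ku_{t-k}$ and $g(\zeta)=\sum_kg_k\zeta^k$. The skill equals
$$2\operatorname{Re}\big(\lambda^hg(\lambda)\big)-\mathbb Ey_t^2.$$
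The spectral density of $u$ is $\sigma^2+(P_\lambda+P_{\bar\lambda})/2$, which lies between $\sigma^2$ and $5\sigma^2$. Hence $\sigma^2\|g\|_2^2\le\mathbb Ey_t^2\le5\sigma^2\|g\|_2^2$.

For the two-state filter, take $g_k=\rho^{h+k}\cos((h+k)\theta)/(5\sigma^2)$. Its skill is at least $\rho^{2h}V/(5\sigma^2)$, where
$$V=\sum_{k\ge0}\rho^{2k}\cos^2((h+k)\theta)\ge\frac{\sigma^2}2-\frac1{2|1-\lambda^2|}\ge\frac{\sigma^2}4.$$

For a normalized recurrence, let $\Phi$ be the Blaschke product on the poles of $\hat G$. These poles are closed under conjugation, so $g(\zeta)=\hat G(1/\zeta)$ lies in $\mathcal K_{\zeta\Phi}$. By (3), the skill is at most
$$2\rho^h\sigma\|g\|_2\sqrt{1-|\lambda\Phi(\lambda)|^2}-\sigma^2\|g\|_2^2\ \le\ \rho^{2h}\big(1-|\lambda\Phi(\lambda)|^2\big)\ \le\ \rho^{2h}\big(2\delta+2M_\lambda(\boldsymbol A)\big).$$
Finally, $W\le4\delta^{-1/2}$ gives $\delta\le4/W$, and $\Gamma_d\le\pi^3/4$ gives $\delta\le9/H_d$. Propositions 3 and 2 now yield the two bounds. ∎
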